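\documentclass[aps,pre,twocolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Understanding the Systematic Error of the Wang-Landau Algorithm\\ at a Hidden First-Order Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the large-system limit of the Wang-Landau algorithm, with local moves and correlated records, for mean-field models in which two phases compete at the same energy. With $N$ energy levels and $\ln f$ below a fixed power of $1/N$, there is a sharp threshold at $\ln f=e^{-\kappa_cN}$. For smaller $f$ the entropy is correct to leading order. For larger $f$ the estimate follows an explicit limit cycle, and its error is uniformly distributed over an interval of width proportional to $N$. Averaging does not remove this error. The histogram is nevertheless flat, and the walker tunnels exponentially faster than with any fixed weights.
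\end{abstract}

\maketitle

The Wang-Landau (WL) algorithm \cite{WL} estimates a density of states by a random walk which multiplies the current estimate by a factor $f$ at every recorded visit. Zhou and Bhatt \cite{ZB} analyzed it at fixed $f$, assuming that records taken $S$ trial moves apart are independent, and found a statistical error of order $\sqrt{\ln f}$. They saw numerically that correlated records leave a systematic error, and proposed to remove it by extrapolation to $f=1$ or $S=\infty$. They also argued that the shortening of the tunneling time observed by Dayal {\em et al.} \cite{Dayal} ends when $N\ln f\ll1$, where $N$ is the number of energy levels. It has since been proved that the histogram becomes flat \cite{JR}, and that the estimate converges if $f$ decreases suitably \cite{Fort}. These results concern a fixed system with a proposal density bounded from below. For the closely related metadynamics, Jourdain {\em et al.} \cite{JLZ} proved that the time average is exact in models whose macroscopic variable evolves autonomously. When it does not, they gave theoretical and numerical evidence of a bias and reported nearly periodic behavior, known in practice as hysteresis \cite{LG}. For a large system with a slow variable that the histogram does not resolve, three questions have, to our knowledge, remained open: (i) what does the simulation compute; (ii) how small must $f$ be for the systematic error to vanish; and (iii) how much faster than a walker with fixed weights can it tunnel?

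In this paper we answer these questions for mean-field models with a first-order transition at fixed energy, that is, a jump of an order parameter in the microcanonical ensemble \cite{BMR}. The simulation learns the entropy of each phase up to $O(\ln N)$, but the logarithm of their relative weight oscillates with an amplitude of order $N$. Theorem \ref{main} gives the oscillation exactly, and shows that it lasts until $\ln f$ is exponentially small. We derive it from general hypotheses, which we then verify for single spin flips in an Ising model.

Let $\Omega$ be a finite set of states with weights $\pi(x)>0$, and let $Q$ be a proposal kernel with $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. In a mean-field spin model a state is a value of the order parameters, $\pi(x)$ counts the configurations with that value, and the simulation projects exactly onto $\Omega$. Each state has a level $i(x)\in\{0,\dots,N\}$, such as its energy bin. The density of states is $\rho_i=\sum_{i(x)=i}\pi(x)$, and its estimate is $\rho'_i=e^{\theta_i}$. A trial proposes $y$ according to $Q(x,\cdot)$ and accepts it with probability $\min\{1,e^{\theta_{i(x)}-\theta_{i(y)}}\}$. After trial $t$, an increment $\gamma_t\in[0,4]$ is added to $\theta$ at the level of the walker. The starting state and the initial guess $\theta(0)$ are arbitrary.

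We assume only that the mean of $\gamma_t$, given the past and the outcome of trial $t$, is at most $e^{-\Gamma}$. The standard algorithm adds $\ln f$ at every $S$th trial, and we may take $e^{-\Gamma}=\ln f$. The assumption remains true if $f$ is later reduced by any rule. If instead each trial is recorded with probability $1/S$, then any $f\le e^4$ is allowed, with $e^{-\Gamma}=(\ln f)/S$. We measure time by
\[
\tau(t)=\frac{\gamma_1+\dots+\gamma_t}{N(N+1)},
\]
so that the mean of the $\theta_i$ has grown by $N\tau$.

The models are described by numbers $0<a<b<1$ and three $C^1$ functions of $\xi=i/N$. The entropies of the two phases are $s_A$ on $[0,b]$ and $s_B$ on $[a,1]$. The entropy of the bottleneck between them is $s_*$ on $[a,b]$. We require $s_A'<s_B'$ on $[a,b]$, $s_A'<s_*'<s_B'$ on $(a,b)$, and
\[
s_*(a)=s_B(a),\qquad s_*(b)=s_A(b).
\]
Thus $a$ and $b$ are the spinodal points. Write $\lambda=\ln N$. Distinct states with $Q(x,y)>0$ are neighbors, and a path is a sequence of successive neighbors. For an integer $p$ independent of $N$ we assume the following.

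(a) $|\Omega|\le N^p$, and $Q(x,y)\ge N^{-p}$ for neighbors.

(b) For $\alpha=A,B$ and each $i/N$ in the domain of $s_\alpha$, level $i$ contains a state $x_i^\alpha$ with $|\ln\pi(x_i^\alpha)-Ns_\alpha(i/N)|\le p\lambda$. The states $x_i^\alpha$ and $x_{i+1}^\alpha$ are joined, within their two levels, by a path on which $\ln\pi\ge Ns_\alpha(i/N)-p\lambda$. These paths form branch $\alpha$.

(c) $\Omega$ is the disjoint union of $\Omega_A$ and $\Omega_B$. If $x\in\Omega_\alpha$ has level $i$, then $x_i^\alpha$ exists and is joined to $x$, within level $i$, by a path on which $\ln\pi\ge\ln\pi(x)-p\lambda$.

(d) For $aN\le i\le bN$, the states $x_i^A$ and $x_i^B$ are joined, within level $i$, by a path on which $\ln\pi\ge Ns_*(i/N)-p\lambda$. Call $y$ a boundary state if it lies in one of $\Omega_A,\Omega_B$ and has a neighbor in the other. For each such $y$ there is $\xi\in[a,b]$ with $|i(y)-\xi N|\le p$ and $\ln\pi(y)\le Ns_*(\xi)+p\lambda$.

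We follow the first $T=\lfloor N^pe^\Gamma\rfloor$ trials. Since $p$ may be enlarged, this lets the standard algorithm reach any polynomial value of $\tau$ with any polynomial $S$. We take $N$ large and assume
\begin{equation}\label{regime}
\Gamma\ge C\ln N,\qquad \Gamma/N\to\kappa\in[0,\infty).
\end{equation}
The constants in $O(\lambda)$ depend only on $p$ and the three functions, and $C$ is chosen large compared with them. The case $\kappa=0$ includes $\ln f=N^{-C}$ and every higher power of $1/N$.

The barriers are $\Delta_A=s_A-s_*$, which decreases strictly to zero on $[a,b]$, and $\Delta_B=s_B-s_*$, which increases strictly from zero. Hence $D=s_B-s_A=\Delta_B-\Delta_A$ increases from $D(a)<0$ to $D(b)>0$. Let $c(z)$ be its inverse, continued by $a$ below $D(a)$ and by $b$ above $D(b)$. Define
\[
F_z(\xi)=\max\{s_A(\xi)+z,\ s_B(\xi)\},
\]
omitting a function outside its domain. This profile gives phase $A$ an extra entropy $z$, and changes branch at $\xi=c(z)$. The function $F_0$ is Lipschitz, and (a)--(c) give
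\begin{equation}\label{truth}
\ln\rho_i=NF_0(i/N)+O(\lambda).
\end{equation}
The true transition is at $c(0)$, where both barriers equal
\[
\kappa_c=\Delta_A(c(0))=\Delta_B(c(0))>0.
\]
For $\kappa<\kappa_c$ define $z_-<0<z_+$ in $[D(a),D(b)]$ by
\begin{equation}\label{turn}
\Delta_A(c(z_+))=\Delta_B(c(z_-))=\kappa .
\end{equation}
For $\kappa\ge\kappa_c$ put $z_\pm=0$. In both cases let $W=z_+-z_-$.

We first control the walker while the weights change very little. This can take exponentially many trials, and the change depends on the trajectory, so we cannot simply couple it to a walker with fixed weights. We need an adaptive form of the known insensitivity of a Markov chain to small relative changes of its rates \cite{OC}.

Fix $\theta$ and define the height $U(x)=\theta_{i(x)}-\ln\pi(x)$. The probability of a move from $x$ to a neighbor $y$ is $e^{U(x)}q(x,y)$, where
\[
q(x,y)=\min\{e^{-U(x)}Q(x,y),\ e^{-U(y)}Q(y,x)\}
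\]
is symmetric. Put $\delta=1/(3N^p)$. Let the walker start at $x_0$ and run until a stopping time $\sigma\le T$, making every trial with weights between $\theta$ and $\theta+\delta$. Append one fictitious trial with weights $\theta$. Let $n(x)\le 2T$ be the expected number of visits to $x$ at times $0,\dots,\sigma$, and let $r(x)=n(x)e^{U(x)}$. The expected number of moves from $x$ to $y$ is then within a factor $e^{\pm\delta}$ of $r(x)q(x,y)$.

Take $x$ with $r(x)>0$. One of the $N^p$ disjoint open intervals
\[
\big(r(x)e^{-3\delta(k+1)},\ r(x)e^{-3\delta k}\big),\qquad 0\le k<N^p,
\]
contains no value of $r$. Let $r_0\ge r(x)/e$ be its upper end, and let $V=\{r\ge r_0\}$. Outside $V$ we have $r\le r_0e^{-3\delta}$. Write $q(\partial V)$ for the sum of $q$ over the moves leaving $V$. The expected number of exits from $V$ minus entries is at least
\[
r_0(e^{-\delta}-e^{-2\delta})\,q(\partial V)\ge\tfrac12r_0\delta\,q(\partial V).
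\]
On each trajectory this difference is at most one if $x_0\in V$, and at most zero otherwise. By (b)--(d), $\Omega$ is connected. It follows that $x_0\in V$ and $r(x)q(\partial V)\le17N^p$.

Every $y\in V$, including $x_0$, satisfies $r(x)\le e\,r(y)$. A path from $x$ on which $U\le U^*$ either ends in $V$, or leaves $V$ and shows that $q(\partial V)\ge N^{-p}e^{-U^*}$. This proves:

\begin{lemma}\label{visits}
In the situation just described, every $x$ satisfies $n(x)\le6Te^{U(x_0)-U(x)}$. If $x$ is joined to $y$ by a path on which $U\le U^*$, then also
\[
n(x)\le6Te^{U(y)-U(x)}+17N^{2p}e^{U^*-U(x)}.
\]
\end{lemma}

As in the theory of metastability \cite{FW}, we now compare barriers with the logarithm of the available time. Let $K=(6p+2)\lambda$. Call $x$ {\em unstable} for $\theta$ if some path from $x$ stays at heights at most $U(x)+\Gamma-K$ and ends at a height at most $U(x)-K$. Otherwise call it {\em stable}.

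Divide the run into blocks. Within a block, heights and stability refer to the weights at its beginning. The block ends as soon as the increments made at its stable visits add up to $\delta/2$ or more. In particular, a completed block ends with a stable visit. For the purpose of the proof, stop the run early if $M=6N^{2p+1}$ blocks are completed, or if the increments made at all unstable visits reach a total of $\delta/2$. Until then Lemma \ref{visits} applies within each block, conditionally on the past.

Completing $M$ blocks requires $\sum_t\gamma_t\ge N^{p+1}$, whereas the mean of this sum is at most $N^p$. This has probability at most $1/N$. By the second bound of the lemma, the expected number of unstable visits in a block is at most $23N^{3p}e^{\Gamma-K}$. The increments at all such visits therefore have a mean total of at most $23MN^{3p}e^{-K}$, which is $O(\delta/N)$. So the run is stopped early with probability $O(1/N)$. Finally, start from any stopping time in a block. By the first bound, the walker climbs by $\Gamma+K$ in the rest of the block with probability at most $6N^{2p}e^{-K}$. Using this at three times in each block, we obtain:

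\begin{lemma}\label{good}
With probability $1-O(1/N)$, the following holds for the first $T$ trials. The increments at unstable visits total less than $\delta/2$. In each block, the walker never gets $\Gamma+K$ above the height it had at the beginning. The same is true from its first stable visit to $\Omega_A$ in that block, and from its first stable visit to $\Omega_B$.
\end{lemma}

From now on we work on this event, and the argument is deterministic. A block changes each $\theta_i$ by at most $5$.

We next find the shape of $\theta$. Put $u_\alpha(i)=\theta_i-Ns_\alpha(i/N)$, so that $U(x_i^\alpha)=u_\alpha(i)+O(\lambda)$. Call level $j$ {\em $\alpha$-settled} if $x_j^\alpha$ exists and every path from it that stays at heights at most $U(x_j^\alpha)+\Gamma/2$ ends at a height at least $U(x_j^\alpha)-K-p\lambda-5$.

A level which has had a stable visit is settled at all later times. To see this, let its latest stable visit be to $x\in\Omega_\alpha$. Let $U$ be the height used in that block and $U'$ the present height. Weights only increase, and $\theta_j$ has increased by at most $5$. Thus $U\le U'$, and by (c),
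\[
U'(x_j^\alpha)\le U(x)+p\lambda+5.
\]
Take a path from $x_j^\alpha$ to $y$ on which $U'\le U'(x_j^\alpha)+\Gamma/2$, and precede it by the path (c) from $x$. On the whole path $U\le U(x)+\Gamma-K$, because $C$ is large. Stability gives $U'(y)\ge U(y)>U(x)-K$, as required.

Let $\Lambda$ bound $|s_A'|$, $|s_B'|$ and $|s_*'|$. Fix a level $i$, and let $j$ maximize $\theta_k-\Lambda|k-i|$ over $k$. Suppose that $j$ is $\alpha$-settled. Follow branch $\alpha$ from $x_j^\alpha$ toward level $i$. If the branch ends first, cross to the other one by (d) and continue. This happens at most once, and loses only $O(\lambda)$ in $\ln\pi$ because the barrier vanishes at the spinodal. At level $k$ of this path,
\begin{align*}
\ln\pi&\ge\ln\pi(x_j^\alpha)-\Lambda|k-j|-O(\lambda),\\
\theta_k&\le\theta_j-\Lambda|k-j|.
\end{align*}
So the path rises by at most $O(\lambda)$. As $j$ is settled, it also ends at most $O(\lambda)$ below its start. With the first inequality at $k=i$, this gives $\theta_j-\Lambda|j-i|\le\theta_i+O(\lambda)$. By the choice of $j$,
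\begin{equation}\label{lip}
\theta_k\le\theta_i+\Lambda|k-i|+O(\lambda)\quad\text{for all }k.
\end{equation}

A level without a stable visit has gained less than $1$. Suppose that $i$ is such a level. Then $\max\theta\le\max\theta(0)+\Lambda N+O(\lambda)$. This follows from Eq.~(\ref{lip}) if $j$ has had a stable visit, and from the choice of $j$ if it has not. Hence every level has had a stable visit once
\[
\tau\ge\tau_1=\frac{\max\theta(0)-\min\theta(0)}{N}+\Lambda+1.
\]
From then on all levels are settled, and Eq.~(\ref{lip}) holds for all $i$.

The two kinds of settled level must appear in order. Let $\ell=\lceil C_1\lambda\rceil$. Suppose that $j$ is $B$-settled, $k$ is $A$-settled, and $\ell\le k-j\le2\ell$. Both levels lie in $[aN,bN]$. By Eq.~(\ref{lip}), either branch rises by at most $4\Lambda\ell+O(\lambda)$ between them, in either direction. This is below $\Gamma/2$ if $C$ is large compared with $C_1$. Consequently
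\[
u_B(k)\ge u_B(j)-O(\lambda),\quad u_A(j)\ge u_A(k)-O(\lambda),
\]
with constants independent of $C_1$. Adding the two inequalities gives
\[
\ell\min D'\le N[D(k/N)-D(j/N)]\le O(\lambda).
\]
We fix $C_1$ so large that this is impossible.

Let $j^*$ be the lowest $B$-settled level, so that $aN\le j^*\le bN+1$. All levels below $j^*$ are $A$-settled. Applying the last paragraph successively at $j^*,j^*+\ell,\dots$ shows that all levels from $j^*+\ell$ on are $B$-settled. Now start at the maximizer of $u_A$ on $[0,j^*)$ and follow branch $A$ within this interval. The path rises by at most $O(\lambda)$, so it cannot fall by more than $O(\lambda)$. Thus $u_A$ is constant on the interval up to $O(\lambda)$. The same holds for $u_B$ on $[j^*+\ell,N]$. Define
\[
L_A=u_A(0),\quad L_B=u_B(N),\quad z=\frac{L_A-L_B}{N}.
\]
Equation (\ref{lip}) bridges the remaining $\ell$ levels, and shows that $z=D(\min\{j^*/N,b\})+O(\lambda/N)$. Since $D$ is increasing, we have proved:

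\begin{theorem}\label{shape}
With probability $1-O(1/N)$, at all times $t\le T$ with $\tau\ge\tau_1$ and for all levels $i$,
\begin{equation}\label{form}
\theta_i=L_B+NF_z(i/N)+O(\ln N),
\end{equation}
and $z$ is within $O(\lambda/N)$ of $[D(a),D(b)]$.
\end{theorem}

By Eq.~(\ref{truth}), the whole error is thus described by the single number $z$. In particular, the error in $\ln(\rho_0/\rho_N)$ is $Nz+O(\lambda)$.

To find how $z$ moves, fix a small $\eta>0$. Say that the run is in phase $\alpha$ if the latest stable visit was to $\Omega_\alpha$. By Eq.~(\ref{form}),
\[
u_A(i)=L_A+N\max\{0,D(i/N)-z\}+O(\lambda),
\]
where the maximum is read as zero for $i<aN$. Up to $O(\lambda)$, this is constant below level $c(z)N$ and increasing above it. From any $x\in\Omega_A$, the path to branch $A$ and then along it to level $0$ therefore rises by at most $O(\lambda)$, and it ends at height $L_A+O(\lambda)$. Hence $U(x)\ge L_A-O(\lambda)$, and $U(x)=L_A+O(\lambda)$ if $x$ is stable. On the other hand, (d) and Eqs.~(\ref{lip}) and (\ref{form}) show that a boundary state $y$ has
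\begin{align*}
U(y)&\ge\max_{\alpha=A,B}\{L_\alpha+N\Delta_\alpha(\xi)\}-O(\lambda)\\
&\ge L_A+N\Delta_A(c(z))-O(\lambda).
\end{align*}
Indeed, one entry of the maximum decreases with $\xi$, the other increases, and they agree up to $O(\lambda)$ at $\xi=c(z)$. These estimates give two rules.

{\em First rule. If $\kappa<\kappa_c$, the phase is $A$, and $z\le z_+-\eta$, then the walker cannot leave $\Omega_A$.} The latest stable visit either belongs to the current block or ended the previous one. So one of the three times in Lemma \ref{good} found the walker in $\Omega_A$ at height $L_A+O(\lambda)$. By Eq.~(\ref{turn}), $\Delta_A(c(z))$ exceeds $\kappa$ by a positive constant depending on $\eta$. Reaching a boundary state would take a climb of more than $\Gamma+K$, which the lemma excludes.

{\em Second rule. If $z\ge z_++\eta$, then no state of $\Omega_A$ is stable.} For $\kappa=0$ we have $z_+=D(b)$, and such $z$ do not occur. For $\kappa>0$, the barrier $\Delta_A(c(z))$ is less than $\kappa$ by a positive constant. From $x\in\Omega_A$, go to branch $A$, follow it to the level in $[aN,bN]$ nearest to $c(z)N$, and cross to branch $B$ by (d). This path rises by at most $N\Delta_A(c(z))+O(\lambda)\le\Gamma-K$. It ends at height $L_B+O(\lambda)\le U(x)-N\eta+O(\lambda)$. Hence $x$ is unstable.

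The reflection $i\mapsto N-i$ gives the corresponding rules for $B$ and $z_-$.

It remains to find the speed. Let $G(z)=\int_0^1F_z(\xi)\,d\xi$, so that $G'(z)=c(z)\in[a,b]$. Averaging Eq.~(\ref{form}) over $i$ gives, up to a constant and an error $O(\lambda/N)$,
\[
\tau=\frac{L_B}{N}+G(z)=\frac{L_A}{N}+G(z)-z .
\]
By (c), level $N$ lies in $\Omega_B$ and level $0$ lies in $\Omega_A$. So $L_B$ changes by less than $1$ during phase $A$, and $L_A$ by less than $1$ during phase $B$. Within each phase, $z$ therefore follows, up to $O(\lambda/N)$, a solution of
\begin{equation}\label{ode}
\frac{dZ}{d\tau}=
\begin{cases}
1/c(Z)&\text{in phase }A,\\
-1/[1-c(Z)]&\text{in phase }B.
\end{cases}
\end{equation}
Both speeds exceed one. By the second rule, $z$ enters $[z_--\eta,z_++\eta]$ before $\tau_0=\tau_1+D(b)-D(a)+1$, and never again leaves it by more than $o(1)$. This settles the case $\kappa\ge\kappa_c$.

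For $\kappa<\kappa_c$, the first rule shows that phase $A$ lasts until $z$ is within $\eta+o(1)$ of $z_+$. Likewise, phase $B$ lasts until $z$ is within $\eta+o(1)$ of $z_-$. Let $Z(\tau)$ be the periodic solution of Eq.~(\ref{ode}) which turns exactly at $z_\pm$, and put $Z=0$ if $\kappa\ge\kappa_c$. Each turn of $z$ shifts it in time relative to $Z$ by $O(\eta)+o(1)$. The function $Z$ is Lipschitz, and a bounded range of $\tau$ contains a bounded number of turns. Since $\eta$ is arbitrary, we arrive at our main result.

\begin{theorem}\label{main}
Assume (a)--(d). There is a constant $C$ such that, under Eq.~(\ref{regime}), the following holds for every $\epsilon>0$ and all large $N$, with probability $1-O(1/N)$. At all times $t\le T$ with $\tau\ge\tau_0$, the estimate has the form (\ref{form}). On every stretch of such times in which $\tau$ grows by at most $1/\epsilon$, there is a shift $\tau'$ with
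\[
|z(t)-Z(\tau(t)+\tau')|\le\epsilon
\]
throughout. In particular, the error in $\ln\rho$ is $o(N)$ up to normalization if $\kappa\ge\kappa_c$, and oscillates over a range $NW+o(N)$ with $W>0$ if $\kappa<\kappa_c$.
\end{theorem}

The turning condition (\ref{turn}) is familiar from Freidlin's treatment of stochastic resonance \cite{Freidlin}. There the periodic drive is imposed from outside, while here the algorithm generates it.

Now we discuss the consequences for $\kappa<\kappa_c$. By Eq.~(\ref{ode}), $Z$ spends a time $c\,dz$ in an interval $dz$ on its way up, and $(1-c)\,dz$ on its way down. The sum is $dz$, whatever the model. So the period is $W$, and the values of $Z$ are uniformly distributed. At fixed $f$, an average over records is an average over $\tau$. Moreover, $F_z-F_0$ equals $z$, $\max\{z,0\}$ and $0$ at $\xi=0$, $c(0)$ and $1$, respectively. The mean of the middle value exceeds the means of the other two by $z_-^2/2W$ and $z_+^2/2W$. One of these is at least $W/8$, which gives:

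\begin{corollary}\label{bias}
Let $\kappa<\kappa_c$, keep $f$ fixed during the run, and normalize $\rho'_N=\rho_N$. Average over the records in a stretch after $\tau_0$ whose length in $\tau$ tends to infinity. Then, in probability, the empirical distribution of $N^{-1}\ln(\rho'_0/\rho_0)$ tends to the uniform law on $[z_-,z_+]$. Uniformly in $\xi=i/N$,
\[
\frac1N\Big\langle\ln\frac{\rho'_i}{\rho_i}\Big\rangle
=\frac1W\int_{z_-}^{z_+}[F_z(\xi)-F_0(\xi)]\,dz+o(1).
\]
Under any other normalization, the averaged $\ln\rho'_i$ is still wrong by at least $NW/16-o(N)$ at some level.
\end{corollary}

For $\kappa=0$ the amplitude is
\[
W=\int_a^b[s_B'(\xi)-s_A'(\xi)]\,d\xi ,
\]
the area of the hysteresis loop in the plane of energy and inverse temperature. The limit is then the same for all admissible $f$ and $S$, so extrapolating it to $f=1$ or $S=\infty$ changes nothing. In fact, adding a constant to $s_A$ subtracts that constant from $Z$ and leaves $F_Z$ unchanged. The limiting histogram thus depends only on the slopes $s_A'$ and $s_B'$, and does not determine the relative weight of the phases.

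The flatness test does not detect the error. Over one period $z$ returns to its starting value, so every $\theta_i$ grows by $NW+o(N)$. Consider the usual rule which resets the histogram and ends a stage at the first record for which the smallest entry is at least a fraction $\nu<1$ of the mean. A stage begun after $\tau_0$ then ends within one period.

Such a stage cannot both begin and end with a correct estimate. If it begins with $|z|\le\frac12\min\{z_+,-z_-\}$, the first rule keeps one end level unvisited until the next turn. Its length $\Delta\tau$ is therefore bounded below by a positive constant. When it ends, some $\theta_i$ has grown by at most $\nu N\Delta\tau+4$. By Eq.~(\ref{form}), every $\theta_i$ has grown by at least $N\Delta\tau-N|\Delta z|-O(\lambda)$. Hence $|\Delta z|\ge(1-\nu)\Delta\tau-o(1)$.

Define the tunneling time as the number of trials per round trip between levels $0$ and $N$. Both $L_A$ and $L_B$ grow in each period, so there is at least one round trip per period. For fixed weights we use the standard bottleneck argument, as applied to tempering in Ref.~\cite{BR}. Whatever the weights, a state $y$ has stationary probability at most $\pi(y)/\rho_{i(y)}$. For a boundary state, (d) and Eq.~(\ref{truth}) bound this by
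\[
e^{-N\max\{\Delta_A(\xi),\Delta_B(\xi)\}+O(\lambda)}\le e^{-\kappa_cN+O(\lambda)}.
\]
There are at most $N^p$ boundary states, and every round trip visits one. Together with the ergodic theorem, these remarks prove:

\begin{corollary}\label{flat}
Let $\kappa<\kappa_c$. With probability $1-O(1/N)$, the following holds after $\tau_0$ and within the first $T$ trials.

(i) A stage meets the flatness test by the time $\tau$ has grown by $W+o(1)$. At its beginning or at its end, $|z|$ exceeds a positive constant independent of $N$.

(ii) The standard algorithm with constant $f$ and $S$, averaged over a number of periods tending to infinity, has tunneling time at most $[W+o(1)]N^2S/\ln f$.

In contrast, every choice of fixed weights has a long-run tunneling time of at least $e^{\kappa_cN-O(\ln N)}$.
\end{corollary}

With $S=1$ and $\ln f=N^{-C}$, the WL walker thus tunnels in polynomial time. The perfect flat-histogram walker of Ref.~\cite{Dayal} and every optimized ensemble \cite{Trebst} need exponential time. In these models the tunneling time does not saturate at $N\ln f\approx1$. It remains exponentially shorter than its value at $f=1$ for every $\kappa<\kappa_c$.

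Finally, we verify (a)--(d) for an ordinary density of states in energy. Take $(R+1)N$ Ising spins in a unit field, of which the first $N$ have a three-spin interaction:
\begin{equation}\label{model}
H=-\sum_{k=1}^{(R+1)N}\sigma_k-\frac{8}{3N^2}\Big(\sum_{k=1}^N\sigma_k\Big)^3 .
\end{equation}
Here $R$ is a large fixed integer. A state is the pair $(m,m_0)$ of magnetizations per spin of the interacting and the free spins, and a trial flips a uniformly chosen spin. Put $g(m)=m+\frac83m^3$ and $v=-H/(RN)=m_0+g(m)/R$. Let $h$ be the entropy per spin at given magnetization, so that $h'=-\operatorname{artanh}$. Stirling's formula gives $\ln\pi=N\phi(v,m)+O(\lambda)$, where
\[
\phi(v,m)=R\,h\big(v-g(m)/R\big)+h(m).
\]
Since $g'>0$, the derivative $\partial_m\phi$ has the sign of $v-\psi(m)$, with
\[
\psi(m)=\tanh\beta(m)+\frac{g(m)}R,\quad
\beta(m)=\frac{\operatorname{artanh}m}{1+8m^2}.
\]
The derivative $\beta'$ has the sign of $1-8\chi$, where
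\begin{align*}
\chi&=2m(1-m^2)\operatorname{artanh}m-m^2\\
&=m^2-\sum_{j\ge2}\frac{4m^{2j}}{(2j-1)(2j-3)} .
\end{align*}
This is strictly concave in $m^2$. It vanishes at $m=0$, equals $\frac38\ln3-\frac14>\frac18$ at $m=\frac12$, and tends to $-1$ as $m\to1$. So on $[0,1)$ the function $\tanh\beta$ rises from $0$, falls, and rises to $1$, with two nondegenerate extrema.

Choose $0<v_0<v_1<1$ with both extreme values strictly between them. We have $\psi\le0$ for $m\le0$, and $\psi>v_1$ in a neighborhood of $m=1$ independent of $R$. In between, $\psi\to\tanh\beta$ in $C^2$ as $R\to\infty$. For large $R$, the equation $\psi(m)=v$ with $v\in[v_0,v_1]$ therefore has three branches of solutions $m_A\le m_*\le m_B$. Write $v=v_0+\xi(v_1-v_0)$, and let $\xi=a$ and $\xi=b$ correspond to the local minimum and maximum of $\psi$. The three branches exist on $[0,b]$, $[a,b]$ and $[a,1]$. The function $\phi(v,\cdot)$ increases up to $m_A$, decreases to $m_*$, increases to $m_B$, and then decreases. It is unimodal when only one branch exists.

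Let $s_A,s_*,s_B$ be the values of $\phi$ on these branches. Their derivatives are $(v_1-v_0)\partial_v\phi$, which is continuous and strictly increasing in $m$. Also $m_*=m_B$ at $a$ and $m_*=m_A$ at $b$. So the three functions have the required properties.

Define the level as the integer nearest to $N\xi$, and reject flips which take it outside $\{0,\dots,N\}$. For large $R$, $m_0$ stays away from $\pm1$, so $\phi$ is Lipschitz in $v$. A flip changes $v$ by at most $18/(RN)$, a small fraction of a bin. Hence $m$ can be moved at will inside a level, by using free spins to return to the center of the bin before each step.

Condition (a) is immediate. For $x_i^\alpha$ take a state of level $i$ with $m$ nearest to $m_\alpha$. Following the curve $m_\alpha(v)$ gives (b). Assign a state to $\Omega_A$ if $i<aN$, or if $aN\le i\le bN$ and $m<m_*$ at the center of its bin. Moving $m$ in the direction of increasing $\phi$ gives (c), and moving it from $m_A$ to $m_B$ gives the path in (d). A boundary state is within $O(1/N)$ of the curve $m_*$, of the segment $\{\xi=a,\ m\ge m_*\}$, or of the segment $\{\xi=b,\ m\le m_*\}$. On all three sets $\phi\le s_*$, and $\phi$ changes by $O(\lambda/N)$ over that distance. This completes (d).

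\begin{theorem}
For large $R$, the model (\ref{model}), with single spin flips and the energy window and bins above, satisfies (a)--(d). Theorem \ref{main} and Corollaries \ref{bias} and \ref{flat} apply to it.
\end{theorem}

In summary, we have found the large-system limit of the WL algorithm at a first-order transition which the histogram does not resolve. (i) The simulation computes the entropy of each phase, but joins the two at a point which moves periodically. (ii) The resulting error is extensive, survives averaging, and disappears at leading order only when $\ln f$ reaches $e^{-\kappa_cN}$. The limits $N\to\infty$ and $f\to1$ therefore cannot be taken independently. (iii) Until then the histogram is flat, and the walker tunnels exponentially faster than fixed weights allow. This does not conflict with the analysis of Ref.~\cite{ZB}, since independent records would here require an exponentially large $S$.

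Our proof has two limitations. It does not cover values of $\Gamma$ below $C\ln N$, and we have not optimized $C$. It also uses the polynomial size of $\Omega$, so it makes no claim about the analogous droplet transitions of short-range models \cite{NH}. Within its scope, it suggests monitoring the differences $\theta_i-\theta_j$ in time rather than the flatness of the histogram. Because $z_-<0<z_+$, the range they sweep in one period contains the true value to leading order, and is a valid error bar.

\end{document}
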